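# Quantizing Nearby Vectors: The Optimal Distortion Rate for Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector database quantizes all its vectors with one random seed, and a ranking depends on the *differences* between them. We ask how accurately an unbiased quantizer with $b$ bits per coordinate can preserve the difference of two unit vectors at squared distance at most $s<2$. In high dimension, the optimal mean-squared error is exactly
$$\min_{\kappa\ge1}\Big\{(\kappa-1)s+\frac{2\kappa}{4^{\kappa b}-1}\Big\}.$$
The converse comes from a strengthening of Shannon's lower bound: error at most $D(s)$ at every squared distance $s$ requires $\frac1{\ln4}\int_0^2\frac{ds}{s+D(s)}$ bits per coordinate. For every concave nondecreasing $D$, a scalar quantizer meets this bound up to a logarithmic additive term. It follows that every quantizer attaining Shannon's bound is unstable, and we determine the price of stability up to a logarithmic factor. The bound also explains most of the apparent inefficiency of one-bit TurboQuant. Matching its variance takes $0.730$ bits, but matching its accuracy on differences takes more than $0.988$.

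## 1 Introduction

Vector quantizers are usually judged one vector at a time. TurboQuant, by Zandieh, Daliri, Hadian and Mirrokni [1], rotates its input at random and rounds each coordinate. Its authors compare its mean-squared error (MSE) with Shannon's lower bound and report a gap of at most about $2.7$. A second stage, applied to the residual, makes its inner product estimates unbiased.

The applications in [1] involve many vectors that share the same rotation. Nearest neighbor search must decide which of $x$ and $x'$ has the larger inner product with a query $y$. In a KV cache, the ratio of two attention weights depends on the same quantity, $\langle y,x-x'\rangle$. Any error common to $x$ and $x'$ cancels, and close pairs are the hardest to order.

Coordinate-wise rounding benefits from this cancellation, because close vectors are rounded identically in most coordinates. A single-vector analysis cannot see the benefit. This raises two questions. What is the optimal distortion rate for differences? Can the gap to Shannon's bound be closed without losing the cancellation?

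We answer the first question exactly and the second negatively. Both answers come from one inequality, which charges a quantizer for the resolution it provides at every distance.

### 1.1 Problem Definition

A quantizer $Q$ draws a random seed $\omega$ once. Given $\omega$, it deterministically maps each $x\in\mathbb S^{d-1}$ to a word of a binary prefix code, and maps that word to a reconstruction $\tilde x\in\mathbb R^d$. It has *bit-width* $b$ if the expected length of the word is at most $bd$ for every $x$. This covers both fixed-length and entropy-coded schemes.

Throughout, $d\ge3$. Quantizers are unbiased, $\mathbb E\tilde x=x$, and have finite variance. With $e(x)=\tilde x-x$, define
$$\textbf{(variance)}\qquad V(Q):=\sup_x\mathbb E\|e(x)\|^2,$$
$$\textbf{(difference error)}\qquad D_Q(s):=\sup_{\|x-x'\|^2\le s}\mathbb E\|e(x)-e(x')\|^2 .$$
We call $D_Q$ the *profile* of $Q$. For a uniformly random unit query $y$, the MSE of the estimate of $\langle y,x-x'\rangle$ is $\frac1d\mathbb E\|e(x)-e(x')\|^2$. Unbiasedness also gives
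$$\mathbb E\|\tilde x-\tilde x'\|^2=\|x-x'\|^2+\mathbb E\|e(x)-e(x')\|^2. \tag{1}$$
So the profile measures stability as well: it is small when nearby inputs receive nearby reconstructions.

The central quantity of this paper is
$$\mathcal I(D):=\frac1{\ln4}\int_0^2\frac{ds}{s+D(s)} .$$
Uncorrelated errors of variance $V$ give the constant profile $2V$. In that case $\mathcal I=\frac12\log_2(1+1/V)$, which is Shannon's rate for unbiased reconstruction. We write $V_b:=1/(4^b-1)$ for the corresponding variance.

### 1.2 Related Work

**Single-vector quantization.** Random rotation followed by rounding appears in DRIVE and EDEN [2], which remove the bias by rescaling. See [3] for a comparison with TurboQuant. Recent work quantizes blocks and corrects the Shannon bound for the sphere [4], or replaces the rotation by a Hadamard transform [5]. These results bound the error of one reconstruction. They imply $D_Q\le4V(Q)$, but give no lower bound on $D_Q$.

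**Stability.** Montanari and Mossel [6] and Wen and Gohari [7] study lossless compression when nearby inputs must have nearby codes in Hamming distance. Luo, Gabrys and Farnoud [8] study the stability of particular lattice quantizers on the simplex. Jacques [9] analyzes distances between dithered quantized projections. To our knowledge, the optimal rate for a prescribed Euclidean profile, over all quantizers, has not been determined before.

**Coding a difference.** The closest information-theoretic problem is distributed coding of the difference of two correlated Gaussians [10]. There one decoder sees both codes, which permits modulo-lattice schemes that reconstruct neither vector. Metric compression [11] encodes a whole dataset jointly. In our setting each vector is encoded and reconstructed on its own, as in [1]. Our lower bounds do not apply to those joint models.

**Tools.** Using de Bruijn's identity together with Fisher information inequalities goes back to Stam [12]. Random spherical codes are classical [13]. Our staircase construction is related to Harris's stochastic flows [14], whose coalescence is governed by an integral test of the same form as $\mathcal I$. The block construction uses ball carving [15] and the Poisson coding method of Li and El Gamal [16].

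### 1.3 Overview of Techniques and Contributions

**One distance.** To serve pairs up to a known distance, we project onto a random subspace of dimension $d/\kappa$ and spend $\kappa b$ bits on each remaining dimension. Theorems 1 and 5 show that nothing does better. For all $b>0$ and $0<s<2$,
$$\lim_{d\to\infty}\ \inf_Q D_Q(s)=D^\star(b,s):=\min_{\kappa\ge1}\Big\{(\kappa-1)s+\frac{2\kappa}{4^{\kappa b}-1}\Big\}, \tag{2}$$
where the infimum is over all quantizers of bit-width $b$.

**All distances at once.** Let $D:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Theorems 2 and 4 show that the least bit-width $b^\star$ achieving $D_Q\le D$ satisfies, in every dimension,
$$\Big(1-\frac2d\Big)\mathcal I(D)\ \le\ b^\star\ \le\ \mathcal I(D)+\log_2\big(1+\mathcal I(D)\big)+12 .$$
In particular, a profile is attainable at finite bit-width if and only if its integral converges. A profile equal to $s\ln^\alpha(1/s)$ near zero is attainable exactly when $\alpha>1$.

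**The price of stability.** Coordinate-wise rounding has a profile of order $\sqrt s$. Theorems 3 and 6 measure what this costs.

- If $V(Q)\to V_b$ as $d\to\infty$, then $\liminf D_Q(s)\ge2V_b$ for every $s>0$. All cancellation is lost.
- For fixed variance $V$ and large $L$, requiring $D_Q(s)\le L\sqrt s$ in high dimension costs between $\Omega(L^{-2})$ and $O(L^{-2}\log L)$ bits per coordinate above Shannon's rate.

**Lower bound.** We reveal a Gaussian input gradually. The entropy of the code is an integral of Fisher information along this process. At each moment, a Cramér–Rao argument bounds that information from below by the reciprocal of the remaining variance of the reconstruction. This variance is half the mean squared distance between the reconstructions of two correlated inputs, which the profile controls.

## 2 Preliminaries

Entropy $H$ is measured in nats. Let $G,G_r$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbb E[GG_r^\top]=rI$, where $r\in[0,1]$. For a square-integrable vector-valued function $f$, the Hermite expansion gives
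$$\mathbb E\|f(G)-f(G_r)\|^2=2\sum_{j\ge1}w_j(1-r^j),\qquad w_j\ge0,\qquad \sum_{j\ge1}w_j\le\mathbb E\|f(G)\|^2. \tag{3}$$
If $f$ has a square-integrable weak gradient, then $\sum_j jw_j=\mathbb E\|\nabla f(G)\|_F^2$.

**Lemma 1 (directions of correlated Gaussians).** Let $u=G/\|G\|$ and $u_r=G_r/\|G_r\|$. Then
$$(\mathbb E\|G\|)^2\ge d-1,\qquad \mathbb E\|u-u_r\|^2\le\sigma_r:=2(1-r)\frac{d-1}{d-2}.$$
For fixed $r$, $\|u-u_r\|^2\to2(1-r)$ in probability as $d\to\infty$.

*Proof.* The Gaussian Poincaré inequality gives $\operatorname{Var}\|G\|\le1$, which proves the first claim. For the second, apply (3) to $f(z)=z/\|z\|$. Use $1-r^j\le j(1-r)$ and
$$\mathbb E\|\nabla f(G)\|_F^2=(d-1)\,\mathbb E\|G\|^{-2}=\frac{d-1}{d-2}.$$
The third claim follows from the law of large numbers. ∎

### 2.1 Entropy as an Integral

Let $\gamma$ be the standard Gaussian measure, and let $P_tf(y)=\mathbb Ef(e^{-t}y+\sqrt{1-e^{-2t}}Z)$ with $Z\sim\gamma$. De Bruijn's identity for this semigroup [17, Chapter 5], applied to a set $A$ of positive measure, states
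$$\gamma(A)\ln\frac1{\gamma(A)}=\int_0^\infty\!\!\int\frac{\|\nabla P_t\mathbf 1_A\|^2}{P_t\mathbf 1_A}\,d\gamma\,dt. \tag{4}$$

**Lemma 2 (entropy of a code).** Let $C$ be a countably valued function of $G$. For each $r$, write $G=\sqrt r\,Y+\sqrt{1-r}\,Z$ with $Y,Z$ independent standard Gaussian vectors. Then
$$H(C)=\frac12\int_0^1\frac{\mathbb E\big\|\mathbb E[Z\mid C,Y]\big\|^2}{1-r}\,dr .$$

*Proof.* Put $r=e^{-2t}$ and $A=\{C=c\}$. Then $P_t\mathbf 1_A(Y)=\Pr[C=c\mid Y]$. Differentiating the Gaussian kernel gives
$$\nabla P_t\mathbf 1_A(Y)=\sqrt{\tfrac r{1-r}}\ \mathbb E[Z\,\mathbf 1_{C=c}\mid Y].$$
Substitute into (4), sum over $c$, and use $|dt|=dr/(2r)$. ∎

### 2.2 Random Spherical Codes

**Lemma 3 (best correlation in a random code).** Let $c_1,\dots,c_N$ be independent and uniform on $\mathbb S^{m-1}$. Suppose $\frac1m\log_2N\to\beta>0$ as $m\to\infty$. Then, for any unit vector $v$,
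$$\mathbb E\max_i\langle c_i,v\rangle\to\sqrt{1-4^{-\beta}} .$$

*Proof.* The density of $\langle c_1,v\rangle$ is proportional to $(1-t^2)^{(m-3)/2}$. Hence, for fixed $t\in(0,1)$, it exceeds $t$ with probability $(1-t^2)^{m/2+o(m)}$. By a union bound and independence, the maximum converges in probability to the solution of $2^\beta\sqrt{1-t^2}=1$. It is bounded, so its mean converges too. ∎

## 3 Optimal Quantization of Differences

We give three quantizers. The first is tuned to one distance, the second follows an arbitrary profile, and the third is stable while nearly attaining Shannon's bound. The lower bounds follow in Section 3.4.

### 3.1 An Optimal Quantizer for One Distance

Discarding dimensions causes an error proportional to $\|x-x'\|^2$, which is small for close pairs. The bits saved reduce the rounding error exponentially. Algorithm 1 balances these effects.

> **Algorithm 1: project, then quantize.** Parameters $b>0$ and $\kappa\ge1$.
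>
> **Setup.** Draw a uniformly random subspace $W$ of dimension $m=\lceil d/\kappa\rceil$. Draw $N=2^{\lfloor bd\rfloor}$ independent uniform unit vectors $c_i\in W$. Let $\mu=\mathbb E\max_i\langle c_i,x\rangle$, which does not depend on the unit vector $x$.
>
> **Quant**$(x)$: output $\arg\max_i\langle c_i,x\rangle$.
>
> **DeQuant**$(i)$: output $c_i/\mu$.

**Theorem 1 (performance guarantee: one distance).** For all large $d$, Algorithm 1 is unbiased and uses $\lfloor bd\rfloor$ bits. For every $s<2$,
$$\limsup_{d\to\infty}D_Q(s)\le(\kappa-1)s+\frac{2\kappa}{4^{\kappa b}-1}.$$

*Proof.* Let $c(x)$ be the selected codeword. Its law is invariant under orthogonal maps fixing $x$, so $\mathbb Ec(x)=\mu x$. This proves unbiasedness.

Let $P$ be the projection onto $W$ and put $v=Px/\|Px\|$, so that $c(x)=c(v)$. Conditionally on $W$, the same symmetry gives
$$c(v)=\rho_mv+\xi(v),\qquad \mathbb E\xi(v)=0,\qquad\mathbb E\|\xi(v)\|^2\le1 .$$
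By Lemma 3, $\rho_m^2\to\rho^2:=1-4^{-\kappa b}$. Also $\mu=\rho_m\mathbb E\|Px\|\to\rho/\sqrt\kappa$.

The conditional covariance $\mathbb E\langle\xi(v),\xi(v')\rangle$ is a function $K(t)\in[-1,1]$ of $t=\langle v,v'\rangle$. If $t\ge0$, then $W$ contains $m$ unit vectors $v_i$ with all pairwise inner products equal to $t$. Therefore
$$0\le\mathbb E\Big\|\sum_i\xi(v_i)\Big\|^2\le m+m(m-1)K(t),$$
so $K(t)\ge-1/(m-1)$.

Now let $\|x-x'\|^2\le s<2$. By concentration of random projections, $\langle v,v'\rangle-\langle x,x'\rangle\to0$ in probability, uniformly over such pairs. Since $\langle x,x'\rangle\ge1-s/2>0$, we obtain
$$\mathbb E\langle c(x),c(x')\rangle\ge\rho^2\langle x,x'\rangle-o(1).$$
Consequently,
$$\mathbb E\|\tilde x-\tilde x'\|^2\le\frac{2\kappa}{\rho^2}\big(1-\rho^2\langle x,x'\rangle\big)+o(1)=\kappa\|x-x'\|^2+\frac{2\kappa}{4^{\kappa b}-1}+o(1).$$
Equation (1) finishes the proof. ∎

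### 3.2 A Staircase Quantizer for All Distances

The guarantee of Algorithm 1 does not tend to zero with $s$. To follow a whole profile, we replace rounding by a composition of continuous staircases. Each staircase collapses a small part of the line and slightly stretches the rest. An input is encoded by naming the first flat step it reaches.

Fix a concave nondecreasing $D:[0,\infty)\to[0,\infty)$ with $I:=\mathcal I(D)<\infty$. Define
$$\eta=\frac1{1+I},\qquad q_j=(1+\eta)^j,\qquad s_j=\max\{s\in(0,2]:s+D(s)\ge q_js\},\qquad a_j=\eta\sqrt{\frac{s_{j+1}}{2q_j}} .$$
The ratio $D(s)/s$ is continuous and nonincreasing on $(0,\infty)$. It is unbounded near zero because $I<\infty$. So the set defining $s_j$ is the interval $(0,s_j]$, and $s_j\downarrow0$. Summing geometric series gives, for every $n\ge0$,
$$\sum_{j\ge1}a_j\le1+\sqrt{1+\eta}\le\frac52,\qquad \sum_{j>n}a_j^2\le\eta\,s_{n+2}. \tag{5}$$

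Let $h_j$ be the continuous periodic function that falls from $a_j/2$ to $-a_j/2$ with slope $-1$ and then rises back with slope $\eta$.

> **Algorithm 2: staircase quantizer.** Parameter $D$.
>
> **Setup.** For each $j\ge1$, independently draw $U_j$ uniformly from one period of $h_j$. Put $g_j(z)=z+h_j(z-U_j)$. This function has flat steps of length $a_j$, and slope $1+\eta$ elsewhere.
>
> **Quant**$(x)$: for each coordinate $i$, set $z_0=\sqrt d\,x_i$ and iterate $z_j=g_j(z_{j-1})$. Let $J$ be the first $j$ for which $z_{j-1}$ lies in a flat step of $g_j$. The coordinate's *label* consists of $J$ and that step. Entropy-code the labels as in the proof below.
>
> **DeQuant**: each label determines $z_J$. Continue the iteration and output $\tilde x_i=\lim_jz_j/\sqrt d$.

For each fixed input, $J$ is almost surely finite. On the remaining null event, the encoder may output any valid word.

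**Theorem 2 (performance guarantee: all distances).** Algorithm 2 is unbiased, satisfies $D_Q\le D$, and has bit-width at most $I+\log_2(1+I)+12$.

*Proof.* **Unbiasedness.** Each $h_j$ has mean zero, so $(z_j)$ is a martingale. By (5), it is bounded and converges. Its limit therefore has mean $z_0$.

**Profile.** Over one period, the mean of $(h_j')^2$ is $\frac{\eta}{1+\eta}+\frac{\eta^2}{1+\eta}=\eta$. Cauchy–Schwarz and the bound $|h_j|\le a_j/2$ give
$$\mathbb E\big(h_j(z-U_j)-h_j(z'-U_j)\big)^2\le\min\{\eta(z-z')^2,\ a_j^2\}.$$
Run two scalar inputs with $(z_0-z_0')^2=s>0$, and put $M_j=\mathbb E(z_j-z_j')^2$. Orthogonality of martingale increments gives
$$M_j\le M_{j-1}+\min\{\eta M_{j-1},\ a_j^2\}.$$
Use the first bound for $n$ stages and the second afterwards. By (5),
$$M_\infty\le q_ns+\eta s_{n+2}\qquad\text{for every }n\ge0 .$$
There are two cases.

- If $s>s_1$, take $n=0$. Then $M_\infty\le s+\eta s_1\le s+D(s_1)\le s+D(s)$.
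- Otherwise, choose $n$ with $s_{n+2}<s\le s_{n+1}$. Then $M_\infty\le(q_n+\eta)s\le q_{n+1}s\le s+D(s)$.

So the scalar difference error $M_\infty-s$ is at most $D(s)$. Summing over coordinates and using concavity,
$$\mathbb E\|e(x)-e(x')\|^2\le\frac1d\sum_iD\big(d(x_i-x_i')^2\big)\le D(\|x-x'\|^2).$$

**Bit-width.** Fix the seed, and let $A$ be the set of scalars with a given label of stage $j$. The map $g_{j-1}\circ\dots\circ g_1$ is continuous, nondecreasing, piecewise linear and onto. Its slope is $q_{j-1}$ at points not labeled before stage $j$, and zero almost everywhere else. Hence $A$ has Lebesgue measure $a_j/q_{j-1}$. Each $g_l$ moves points by at most $a_l/2$, so $A$ has diameter at most $\sum_{l\le j}a_l\le5/2$.

Let $\nu$ be the probability measure with density $\frac12e^{-|z|}$. For $z_0\in A$,
$$\log_2\frac1{\nu(A)}\le1+\Big(|z_0|+\frac52\Big)\log_2e+\log_2\frac1\eta+\frac32\log_2q_j+\frac12\log_2\frac2{s_{j+1}} . \tag{6}$$
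Distinct labels have disjoint sets $A$. By Kraft's inequality, there is a prefix code that gives the labels $A_1,\dots,A_d$ a word of length $\lceil\sum_i\log_2(1/\nu(A_i))\rceil$.

We now average (6) over the seed, with $j=J$. The variable $J$ is geometric, with $\Pr[J>n]=1/q_n$. Therefore
$$\mathbb E\log_2q_J=(1+1/\eta)\log_2(1+\eta)\le2,\qquad \Pr[q_{J-1}\ge t]\le1/t\quad(t>0).$$
If $s_{J+1}<s\le2$, then $(1+\eta)^2q_{J-1}>(s+D(s))/s$. It follows that
$$\frac12\,\mathbb E\log_2\frac2{s_{J+1}}=\frac1{\ln4}\int_0^2\Pr[s_{J+1}<s]\,\frac{ds}s\le(1+\eta)^2I\le I+2 .$$
The average of $|z_0|$ over the coordinates is at most $1$. So the bit-width is at most
$$I+\log_2(1+I)+6+\tfrac72\log_2e+\tfrac1d\ \le\ I+\log_2(1+I)+12 .\qquad∎$$

### 3.3 Stable Quantization near the Shannon Bound

The additive loss in Theorem 2 is too large for studying rates close to Shannon's. For that regime we use blocks.

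**Theorem 3 (performance guarantee: blocks).** Let $V>0$ and $R=\frac12\log_2(1+1/V)$. If $k\ge2$ divides $d$, there is a quantizer with
$$V(Q)\le V,\qquad D_Q(s)\le6\sqrt{kVs},\qquad b\le R+O\Big(\frac{\log(k(1+R))}k\Big).$$

*Proof.* The seed is a unit-intensity Poisson process of pairs $(c,T)\in\mathbb R^k\times(0,\infty)$. Split $\sqrt d\,x$ into blocks of length $k$. For a block $z$, let $B$ be the ball of radius $\tau=\sqrt{kV}$ around $z$. Select the point $c\in B$ with the smallest $T$, and reconstruct that block of $x$ as $c/\sqrt d$. The point $c$ is uniform in $B$, which gives unbiasedness and $V(Q)\le V$.

**Profile.** Consider two blocks at distance $\ell$, with balls $B$ and $B'$. They select the same point if the earliest point of $B\cup B'$ lies in $B\cap B'$. Writing $v_k$ for the volume of the unit $k$-ball, they disagree with probability at most
$$\frac{|B\triangle B'|}{|B|}\le\frac{2\ell\,v_{k-1}}{\tau\,v_k}\le\frac{\sqrt k\,\ell}{\tau}.$$
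The squared difference error is $\ell^2\le2\tau\ell$ when they agree, and at most $4\tau^2$ otherwise. Its mean is thus at most $6k\sqrt V\ell$. By Cauchy–Schwarz, the block distances sum to at most $d\sqrt{s/k}$. Summing and dividing by $d$ proves the profile bound.

**Bit-width.** Let $\varphi$ be the density of $\mathcal N(0,(1+V)I_k)$. Order all Poisson points by $T/\varphi(c)$, and send the rank $N$ of the selected point.

Given the selected pair $(c,T)$, the other points form a Poisson process outside $B\times(0,T)$. Hence $\mathbb E[N\mid c,T]\le1+T/\varphi(c)$. The time $T$ is independent of $c$ and has mean $1/|B|$. Since $\mathbb E[|B|\varphi(c)]\le1$, Jensen's inequality gives
$$\mathbb E\ln N\le\mathbb E\ln\Big(1+\frac1{|B|\varphi(c)}\Big)\le\mathbb E\ln\frac1{|B|\varphi(c)}+\ln2 .$$
Averaged over the blocks, $\mathbb E\|c\|^2\le k(1+V)$. Stirling's formula gives $\ln|B|=\frac k2\ln(2\pi eV)-O(\ln k)$. So the average of $\mathbb E\log_2N$ is at most $kR+O(\log k)$.

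The Elias code for $N$ has length at most $\log_2N+2\log_2(1+\log_2N)+1$. One more application of Jensen's inequality gives the stated bit-width. ∎

### 3.4 Lower Bounds

All our lower bounds follow from the next theorem.

**Theorem 4 (lower bound for a profile).**

(a) Let $Q$ have bit-width $b$, variance at most $V$, and $D_Q\le D$, where $D$ is concave and nondecreasing on $[0,\infty)$. Then
$$b\ \ge\ \Big(1-\frac2d\Big)\,\mathcal I\big(\min\{D,2V\}\big).$$

(b) Let $Q_d$ be quantizers of bit-width $b$, along any sequence of dimensions tending to infinity. Suppose $D_\infty(s):=\limsup_dD_{Q_d}(s)$ is finite for some $s>0$. Then there is a concave nondecreasing function $\bar D\ge0$ on $(0,2)$ such that
$$\bar D\le D_\infty,\qquad\bar D\le2\limsup_dV(Q_d),\qquad b\ge\mathcal I(\bar D).$$

*Proof.* Give the quantizer the input $u=G/\|G\|$, independent of the seed $\omega$. Let $C$ be its code and $F=\tilde u$ its reconstruction. Define
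$$\Psi(r):=\mathbb E\|e(u)-e(u_r)\|^2 .$$
Apply (3) to $z\mapsto e(z/\|z\|)$ for each seed, and average over seeds. This shows that $\Psi\le2V(Q)$, and that $\Psi$ is a concave nondecreasing function of $1-r$.

**The main inequality.** Write $G=\sqrt r\,Y+\sqrt{1-r}\,Z$ as in Lemma 2, and put $\bar F=\mathbb E[F\mid Y,\omega]$. The vector $Z$ is independent of $\bar F$, and $\mathbb E[Z\mid G,\omega]=\sqrt{1-r}\,G$. Using unbiasedness in the last step,
$$\mathbb E\langle F-\bar F,Z\rangle=\sqrt{1-r}\ \mathbb E\langle F,G\rangle=\sqrt{1-r}\ \mathbb E\|G\| .$$
Since $F-\bar F$ is a function of $(C,Y,\omega)$, we may replace $Z$ on the left by $\mathbb E[Z\mid C,Y,\omega]$. Cauchy–Schwarz and Lemma 1 then give
$$(1-r)(d-1)\le\mathbb E\|F-\bar F\|^2\cdot\mathbb E\big\|\mathbb E[Z\mid C,Y,\omega]\big\|^2. \tag{7}$$

Resampling $Z$ while keeping $Y$ produces a copy of $G$ with correlation $r$. By (1) and Lemma 1,
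$$2\,\mathbb E\|F-\bar F\|^2=\mathbb E\|\tilde u-\tilde u_r\|^2\le\sigma_r+\Psi(r). \tag{8}$$

The expected length of a prefix code is at least its entropy, so $bd\ln2\ge H(C\mid\omega)$. Apply Lemma 2 for each seed, average, and insert (7) and (8). The result is
$$bd\ln2\ \ge\ (d-1)\int_0^1\frac{dr}{\sigma_r+\Psi(r)} . \tag{9}$$

**Part (a).** Jensen's inequality and Lemma 1 give $\Psi(r)\le D(\sigma_r)$. We also have $\Psi\le2V$. Substituting $s=\sigma_r$ in (9) and discarding the range $s>2$ yields
$$bd\ln2\ge\frac{d-2}2\int_0^2\frac{ds}{s+\min\{D(s),2V\}} ,$$
which is the claim.

**Part (b).** Any two unit vectors are joined by $\lceil\pi/\sqrt s\rceil$ steps of length at most $\sqrt s$ along the sphere. Minkowski's inequality gives $D_Q(4)\le\lceil\pi/\sqrt s\rceil^2D_Q(s)$. So $D_{Q_d}(4)$ stays bounded as $d\to\infty$, and hence so does $\Psi_d$.

By Helly's selection theorem, the functions $s\mapsto\Psi_d(1-s/2)$ converge pointwise along a subsequence. Their limit $\bar D$ is nonnegative, concave, nondecreasing, and at most $2\limsup V(Q_d)$. Fatou's lemma in (9) gives $b\ge\mathcal I(\bar D)$.

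Finally, let $0<t<s<2$ and $r=1-t/2$. Then
$$\Psi_d(r)\le D_{Q_d}(s)+D_{Q_d}(4)\Pr\big[\|u-u_r\|^2>s\big].$$
The probability tends to zero by Lemma 1, so $\bar D(t)\le D_\infty(s)$. A concave function is continuous on an open interval, and letting $t\uparrow s$ gives $\bar D(s)\le D_\infty(s)$. ∎

Algorithm 1 attains this bound for affine profiles. Every concave profile lies below each of its tangent lines, and this is enough to solve the one-distance problem.

**Theorem 5 (exact distortion rate).** Equation (2) holds for every $b>0$ and $0<s<2$.

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take any sequence of quantizers of bit-width $b$ with $D_{Q_d}(s)\to D_0<\infty$. Let $\bar D$ be as in Theorem 4(b), and choose a supporting line at $s$:
$$\bar D(t)\le c+(\kappa-1)t\quad\text{for all }t\in(0,2),\qquad c+(\kappa-1)s=\bar D(s)\le D_0 .$$
Monotonicity gives $\kappa\ge1$, and nonnegativity gives $c\ge0$. Therefore
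$$b\ln4\ge\int_0^2\frac{dt}{c+\kappa t}=\frac1\kappa\ln\Big(1+\frac{2\kappa}c\Big).$$
The case $c=0$ is excluded because the integral would diverge. Hence $c\ge2\kappa/(4^{\kappa b}-1)$, and $D_0\ge D^\star(b,s)$. ∎

**Theorem 6 (price of stability).**

(a) Suppose $Q$ has bit-width $b$, variance at most $V$, and $D_Q(s)\le L\sqrt s$ for all $s$, where $L\ge\sqrt2\,V$. Then
$$4^{\,bd/(d-2)}\ \ge\ \Big(1+\frac1V\Big)\Big(1+\frac{2V}{L^2}\Big).$$

(b) If $Q_d$ have bit-width $b$ and $V(Q_d)\to V_b$, then $\liminf_dD_{Q_d}(s)\ge2V_b$ for every $s>0$.

*Proof.* For (a), apply Theorem 4(a) and split the integral at $s_0=4V^2/L^2\le2$. The two pieces are
$$\int_0^{s_0}\frac{ds}{s+L\sqrt s}=2\ln\Big(1+\frac{2V}{L^2}\Big),\qquad\int_{s_0}^2\frac{ds}{s+2V}=\ln\Big(1+\frac1V\Big)-\ln\Big(1+\frac{2V}{L^2}\Big).$$
Adding them and exponentiating gives the claim.

For (b), suppose the claim fails at some $s$, which we may take below $2$. Along a subsequence, Theorem 4(b) gives $\bar D\le2V_b$ everywhere, with strict inequality on $(0,s]$. Then $b\ge\mathcal I(\bar D)>\mathcal I(2V_b)=b$, a contradiction. ∎

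In high dimension, part (a) puts the excess over Shannon's rate at no less than $\frac12\log_2(1+2V/L^2)$ bits. Theorem 3 with $k=\lfloor L^2/(36V)\rfloor$ achieves an excess of $O(L^{-2}\log L)$ for fixed $V$.

## 4 Consequences for TurboQuant

We now evaluate the bounds. The numbers below come from closed-form expressions, and we report no experiments.

### 4.1 The Gap to Shannon's Bound

At one bit, the MSE quantizer of [1], rescaled to be unbiased as in [2], is
$$\tilde x=\frac{\Pi^\top\operatorname{sign}(\Pi x)}{\mathbb E\|\Pi x\|_1},$$
where $\Pi$ is a uniformly random rotation. As $d\to\infty$, $\|\tilde x\|^2\to\pi/2$, so the variance tends to $\pi/2-1$. Shannon's rate for this variance is $0.730$ bits, which suggests that over a quarter of the code is wasted.

For inputs at angle $\theta$, each sign differs with probability $\theta/\pi$. By (1), the limiting profile is $2\theta-s$, where $s=2-2\cos\theta$. Theorem 4(b) shows that any family of quantizers whose limiting profile is no larger must have
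$$b\ \ge\ \frac1{\ln4}\int_0^{\pi/2}\frac{\sin\theta}\theta\,d\theta\ >\ 0.988 .$$
Thus more than $95\%$ of this quantizer's excess rate is needed to keep its accuracy on differences.

### 4.2 The Cost of the Residual Stage

Let $q$ be a fixed Gaussian Lloyd–Max quantizer with at least two levels. We let $d\to\infty$ first and then $s\to0$.

After rotation and scaling, corresponding coordinates of two inputs at squared distance $s$ behave as standard Gaussians $Z,Z'$ with correlation $1-s/2$. A threshold separates them with probability $\Theta(\sqrt s)$. Hence $\mathbb E(q(Z)-q(Z'))^2=\Theta(\sqrt s)$, and the rescaled one-stage quantizer has difference error $\Theta(s^{1/2})$.

The inner product quantizer of [1] instead adds the estimate $\frac{\sqrt{\pi/2}}d\|w\|S^\top\operatorname{sign}(Sw)$ of the residual $w$, where $S$ is a $d\times d$ standard Gaussian matrix. Condition on two residuals $w,w'$ at angle $\alpha$. The rows of $S$ are independent, and the length of each row is independent of its direction. So the difference error is exactly
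$$\frac\pi2\big(\|w\|-\|w'\|\big)^2+2\|w\|\|w'\|\,\alpha-\frac{\|w-w'\|^2}d .$$
Both residual norms converge to the same positive constant, while $\|w-w'\|^2$ converges to a quantity of order $\sqrt s$. Therefore $\alpha$ and the difference error are both $\Theta(s^{1/4})$.

The residual stage thus halves the exponent, from $s^{1/2}$ to $s^{1/4}$. By comparison, Algorithm 2 attains $s\ln^{1+\varepsilon}(1/s)$ near zero, at a bit-width depending only on $\varepsilon>0$.

### 4.3 When to Discard Dimensions

The objective in (2) is convex in $\kappa$. Differentiating at $\kappa=1$ shows that keeping every dimension is optimal exactly when
$$s\ \ge\ 2V_b\big((1+V_b)\,b\ln4-1\big).$$
For pairs whose cosine similarity $1-s/2$ exceeds the following values, it is strictly better to project first.

| bit-width $b$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| cosine similarity | 0.717 | 0.870 | 0.949 | 0.982 |

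**Limitations.** Algorithm 1 searches an exponentially large codebook, so it establishes the optimal rate without giving a practical encoder. We do not know whether the additive logarithm in Theorem 2 is necessary, or whether the logarithmic gap between Theorems 3 and 6 can be closed.

## References

[1] A. Zandieh, M. Daliri, M. Hadian, V. Mirrokni. TurboQuant: Online vector quantization with near-optimal distortion rate. arXiv:2504.19874, 2025.

[2] S. Vargaftik, R. Ben-Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, M. Mitzenmacher. DRIVE: One-bit distributed mean estimation. NeurIPS, 2021. EDEN: Communication-efficient and robust distributed mean estimation for federated learning. ICML, 2022.

[3] R. Ben-Basat, Y. Ben-Itzhak, G. Mendelson, M. Mitzenmacher, A. Portnoy, S. Vargaftik. A note on TurboQuant and the earlier DRIVE/EDEN line of work. arXiv:2604.18555, 2026.

[4] H. Ann, J. Lee, M. Oh. Block-sphere vector quantization. arXiv:2605.19972, 2026.

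[5] Y. Feng, P. Indyk, M. Kapralov, D. Krachun, B. Prokhorov. DASHQuant: Provable quantization with a single randomized Hadamard transform. arXiv:2605.13810, 2026.

[6] A. Montanari, E. Mossel. Smooth compression, Gallager bound and nonlinear sparse-graph codes. ISIT, 2008.

[7] Z. Wen, A. Gohari. Stable source coding. arXiv:2601.16680, 2026.

[8] H. Luo, R. Gabrys, F. Farnoud. Quantization and codebook stability of Euclidean and KL lattice quantizers. arXiv:2611.33811, 2026.

[9] L. Jacques. A quantized Johnson–Lindenstrauss lemma: The finding of Buffon's needle. IEEE Trans. Inf. Theory, 2015.

[10] D. Krithivasan, S. S. Pradhan. Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function. IEEE Trans. Inf. Theory, 2009.

[11] P. Indyk, T. Wagner. Near-optimal (Euclidean) metric compression. SODA, 2017.

[12] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control, 1959.

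[13] D. J. Sakrison. A geometric treatment of the source encoding of a Gaussian random variable. IEEE Trans. Inf. Theory, 1968.

[14] T. E. Harris. Coalescing and noncoalescing stochastic flows in $R_1$. Stochastic Processes and their Applications, 1984.

[15] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS, 1998.

[16] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[17] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
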